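# Resilient Nash Equilibrium Seeking without Trust Observations: A Sharp ln² f Law for Aggregative Games with Noisy Meters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed Nash equilibrium (NE) seeking in smooth, strongly monotone aggregative games on directed networks with an unknown number $f$ of malicious players. The legitimate players are strongly connected. The malicious players send arbitrary messages but do not enter the aggregate. No trust observations are available. Instead, each legitimate player reads the aggregate through a meter with independent white Gaussian noise of level at most $s$. Regret is the mean squared distance between the played strategies and the NE, integrated over infinite time.

Messages alone cannot determine the NE, and meters alone give unbounded worst-case regret. We show that together they give finite regret and almost sure linear convergence for every $f$. With unrestricted communication, the minimax regret is $(1+o(1))(L_2s/\mu)^2\ln^2 f$ as $f\to\infty$, where $\mu$ is the monotonicity constant and $L_2$ is the sensitivity to the aggregate. The upper bound holds for any number of legitimate players, but its algorithm uses exponentially long messages. A second algorithm sends one real number per player per unit time and has regret $O(\ln^2 n)$ with $n$ players, which is the optimal order in $n$. Both algorithms may need exponential memory.

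## I. INTRODUCTION

In an aggregative game, each cost depends on the player's own strategy and on a sum over the population, such as the load that sets an electricity price. Distributed algorithms estimate this sum by exchanging messages [2]. A malicious player can corrupt the estimate by inventing a contribution or by altering the contributions it relays.

A successful defense attaches a stochastic trust observation to each link [3], [4]. It tolerates a malicious majority and gives geometric convergence in directed optimization [5]. Guo, Wang, Liu and Liu [1] brought this defense to aggregative games, seeking fast convergence and guarantees that do not depend on the number of players. They prove linear convergence to a neighborhood of the NE and sublinear convergence to the NE itself, and they preserve convergence under attack by classifying neighbors.

These results need a sensor that responds differently to legitimate and malicious transmitters. Wireless fingerprints provide one against spoofing, but a player that simply lies can look trustworthy [6]. Gadjov and Pavel [7] use direct observations of other players' actions instead, which is also a strong requirement.

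An aggregative game offers another physical signal: the aggregate itself, seen through a noisy price or load meter. Using it raises three difficulties. First, a reading does not say who lied. Second, an arbitrarily small lie survives for an arbitrarily long time, while learning from the meter alone accumulates an error that grows logarithmically with time [8]. Third, other players' readings would reduce the noise, but they arrive over the network that is under attack.

This paper determines the cost of these difficulties. Under the assumptions of Section II, it makes three contributions.

1. An algorithm without trust observations is constructed whose played strategies converge linearly to the exact NE almost surely. With unrestricted communication, its regret is at most a transient term plus $(1+\varepsilon)(L_2s/\mu)^2(\ln^2f+O(\ln f\ln\ln f))$. It needs to know neither $f$ nor the graph (Theorems 1 and 2).
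2. Regret $O(\ln^2n)$ is achieved when each player sends only one number per unit time (Theorem 3).
3. Every algorithm is shown to have worst-case regret at least $(L_2s/\mu)^2\ln^2(f/(1+\ln f))$. The leading term is therefore exact, including its constant (Theorem 4).

Checking untrusted data against a little trusted data is the idea of semi-verified learning [9]. Error exponents for testing over authenticated Byzantine networks are studied in [10]. To our knowledge, the regret in the present setting has not been characterized before.

Several tools are borrowed. Running a computation for each possible faulty set is classical [14]. Lemma 3 is the exponential-weights inequality of [11], with an added boundary term. Mixtures arranged on trees appear in [12], [13]. The lower bound combines a simulation argument in the style of [15] with the identity of [16]. The new ingredient is a tree in which each decision about a player is checked with the meters of all players already accepted, together with an attack showing that this is optimal.

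**Notation.** $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto a closed convex set $X$, and $\operatorname{dist}(\cdot,X)$ is the distance to $X$. We write $a^+=\max\{a,0\}$ and $h(a)=1+\ln a$.

## II. PRELIMINARIES and PROBLEM FORMULATION

### A. Aggregative games with malicious players

The players $\{1,\dots,n\}$, $n\ge2$, are divided into a legitimate set $\mathcal L$ of size $N$ and a malicious set $\mathcal M$ of size $f$. Both sets are fixed and unknown. Player $i\in\mathcal L$ chooses $x_i\in\Omega_i\subset\mathbb R^p$ and has cost $J_i(x_i,\sigma(x))$. As in [1], only legitimate players enter the aggregate:

$$\sigma(x)=\sum_{i\in\mathcal L}\phi_i(x_i)\in\mathbb R .$$

The functions $J_i,\phi_i$ are private and continuously differentiable. Put $\Omega=\prod_{i\in\mathcal L}\Omega_i$ and

$$G_i(x_i,\sigma)=\nabla_{x_i}J_i(x_i,\sigma)+\partial_\sigma J_i(x_i,\sigma)\nabla\phi_i(x_i).$$

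The pseudo-gradient is $G(x)=(G_i(x_i,\sigma(x)))_{i\in\mathcal L}$.

**Assumption 1.** The set $\Omega$ is nonempty, compact and convex, with diameter at most $D$. The map $G$ is $\mu$-strongly monotone and $L_1$-Lipschitz on $\Omega$. For all $x_i\in\Omega_i$ and $\sigma,\sigma'\in\mathbb R$,

$$\|G_i(x_i,\sigma)-G_i(x_i,\sigma')\|\le\kappa_i|\sigma-\sigma'|,\qquad \sum_{i\in\mathcal L}\kappa_i^2\le L_2^2 .$$

The set $\sigma(\Omega)$ lies in a closed interval $I$ of length $B$. The players know $n,\mu,L_1,D$ and $I$.

The game then has a unique NE $x^*$, and $x^*=\Pi_\Omega[x^*-\alpha G(x^*)]$ for every $\alpha>0$ [17].

**Assumption 2.** Messages travel in synchronous rounds on a fixed digraph whose restriction to $\mathcal L$ is strongly connected. Each player knows its in-neighbors and knows which of them sent each message.

Two communication regimes are considered. With *unrestricted communication*, any finite number of rounds, with messages of any length, takes no time. This idealizes the multi-round mechanism of [1]. With *limited communication*, each player broadcasts one real number, or a blank, per unit time.

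### B. Meter readings

Let $x(t)$ be the profile played at time $t\ge0$.

**Assumption 3.** Player $i\in\mathcal L$ observes

$$Y_i(t)=\int_0^t\sigma(x(u))\,du+s_iW_i(t),\qquad s_i\le s,$$

where $s>0$ is known. The $W_i$ are independent standard Brownian motions with respect to a filtration to which all messages and strategies are adapted.

Thus malicious players may collude and may know all costs, all messages and all past readings. They cannot foresee the noise. The *reading* of player $i$ over a slot of length $\Delta$ is the increment of $Y_i$ divided by $\Delta$. If the strategies are constant in the slot, the reading is $\sigma$ plus centered Gaussian noise of variance $s_i^2/\Delta$.

**Problem 1.** Find an algorithm whose played strategies converge to $x^*$ under every attack, and determine the smallest possible worst-case regret

$$R=\mathbb E\int_0^\infty\|x(t)-x^*\|^2dt .$$

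## III. Fast NE seeking algorithm

This section converts aggregate estimates with square-summable errors into finite regret and linear convergence. Section IV constructs the estimates. Communication is unrestricted until Section IV-D.

**Definition 1.** In a *$P$-broadcast*, for a set $P$ of players, each member of $P$ keeps a table indexed by $P$ that initially contains only its own data. For $n-1$ rounds it sends its table and fills empty entries from the tables of its in-neighbors in $P$. Entries that are malformed or still empty at the end receive a default value.

If $P\subseteq\mathcal L$, then $i\in P$ obtains the true data of every member that has a path to $i$ inside $P$.

Fix $0<\alpha<\mu/L_1^2$ and $0<\eta\le1$, and put

$$q=\sqrt{1-2\alpha\mu+\alpha^2L_1^2}\in(0,1),\qquad r_k=\frac{2Dq^k}{1-q}.$$

By Assumption 1, the map $x\mapsto\Pi_\Omega[x-\alpha G(x)]$ is a $q$-contraction.

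For each set $P$, the players run a *trial sequence* on the hypothesis $P=\mathcal L$. They adopt a trial value when their own iterate singles it out. Precisely, given a point $\tilde x$, a nonempty finite set $\mathcal C$ and $r>0$, let $c$ be a point of $\mathcal C$ nearest to $\tilde x$. Define $\operatorname{Lock}(\tilde x,\mathcal C,r)=c$ if

$$\|\tilde x-c\|\le\eta\|\tilde x-c'\|\quad\text{for all }c'\in\mathcal C\text{ with }\|c'-c\|>2r,$$

and $\operatorname{Lock}(\tilde x,\mathcal C,r)=\tilde x$ otherwise.

**Algorithm 1** (player $i$). Choose $x_{i,0}\in\Omega_i$. For each $P\ni i$, set $z^P_{i,0}=x_{i,0}$ and mark $P$ active. For $k=0,1,\dots$:

1. Play $x_{i,k}$ during $[k,k+1)$ and obtain an estimate $\hat\sigma_{i,k}$ of $\sigma(x_k)$. Set
$$\tilde x_{i,k+1}=\Pi_{\Omega_i}[x_{i,k}-\alpha G_i(x_{i,k},\hat\sigma_{i,k})].$$
2. For each $P\ni i$, take part in a $P$-broadcast of the values $\phi_j(z^P_{j,k})$. With $\sigma^P$ the sum received, set
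$$z^P_{i,k+1}=\Pi_{\Omega_i}[z^P_{i,k}-\alpha G_i(z^P_{i,k},\sigma^P)].$$
If $\|z^P_{i,k+1}-z^P_{i,k}\|>2Dq^k$, mark $P$ inactive for good.
3. Let $\mathcal C=\{z^P_{i,k+1}:P\text{ active}\}$. If $\sqrt n\,q^{k+1}\le1$, set $x_{i,k+1}=\operatorname{Lock}(\tilde x_{i,k+1},\mathcal C,r_{k+1})$. Otherwise set $x_{i,k+1}=\tilde x_{i,k+1}$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. There are $\alpha,\eta$ and a constant $C=C(\varepsilon,L_1/\mu)$ with the following property. If

$$\sum_{k\ge0}\mathbb E(\hat\sigma_{i,k}-\sigma(x_k))^2\le V<\infty\quad\text{for all }i\in\mathcal L,$$

then

$$R\le CD^2+(1+\varepsilon)(L_2/\mu)^2V .$$

Moreover, almost surely $\|x_{i,k}-x_i^*\|\le r_k$ for all $i\in\mathcal L$ and all sufficiently large $k$.

The proof uses one lemma.

**Lemma 1.** If some $c^*\in\mathcal C$ satisfies $\|c^*-x_i^*\|\le r$, then

$$\|\operatorname{Lock}(\tilde x,\mathcal C,r)-x_i^*\|\le(1+\eta)\|\tilde x-x_i^*\|+3r .$$

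*Proof.* Only the output $c$ needs checking. If $\|c-c^*\|\le2r$, its error is at most $3r$. Otherwise $\|c-\tilde x\|\le\eta\|\tilde x-c^*\|\le\eta\|\tilde x-x_i^*\|+r$, and the triangle inequality applies. ∎

*Proof of Theorem 1.* Every $\mathcal L$-broadcast is exact, so $\|z_k^{\mathcal L}-x^*\|\le Dq^k$. Hence $\mathcal L$ stays active at every legitimate player, and Lemma 1 always applies. Put

$$e_k=\|x_k-x^*\|,\qquad u_k=\Big(\sum_{i\in\mathcal L}\kappa_i^2(\hat\sigma_{i,k}-\sigma(x_k))^2\Big)^{1/2}.$$

Then

$$\|\tilde x_{k+1}-x^*\|\le qe_k+\alpha u_k,\qquad e_{k+1}\le(1+\eta)(qe_k+\alpha u_k)+b_{k+1},\tag{1}$$

where $b_k=3\sqrt n\,r_k$ if $\sqrt n\,q^k\le1$, and $b_k=0$ otherwise. We have

$$\sum_kb_k^2\le\frac{36D^2}{(1-q)^3},\qquad\sum_k\mathbb Eu_k^2\le L_2^2V.$$

Suppose $(1+\eta)q<1$. Apply Minkowski's inequality to (1) on a finite horizon, rearrange, and let the horizon grow. This gives

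$$\sqrt R\le\frac{D+6D(1-q)^{-3/2}+(1+\eta)\alpha L_2\sqrt V}{1-(1+\eta)q}.$$

As $\alpha\to0$, we have $\alpha/(1-q)\to1/\mu$. Choose $\alpha$ and then $\eta$ so small that the coefficient of $L_2\sqrt V$ is at most $(1+\varepsilon)^{1/4}/\mu$. Squaring and using Young's inequality proves the regret bound.

Both $\sum e_k^2$ and $\sum u_k^2$ are now finite almost surely, so $\tilde x_k\to x^*$ almost surely by (1). Fix such an outcome and a player $i$. After finitely many iterations, only sets that stay active forever remain active. The trial sequence of each such set converges, and its $k$th term is within $r_k$ of its limit.

Call a sequence good if its limit is $x_i^*$. Good sequences are within $2r_k$ of one another, and their distance to $\tilde x_{i,k}$ tends to zero. The finitely many other sequences eventually stay a positive distance from $\tilde x_{i,k}$. Thus Lock returns a term of a good sequence for all large $k$. ∎

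## IV. Resilient NE seeking algorithm

### A. The classification tree

Each player $i$ builds a tree of hypotheses. An internal node is a pair $(P,Q)$ of accepted and rejected players, and its *level* is $|P|$. The root is $(\{i\},\emptyset)$.

To find the children of $(P,Q)$, player $i$ uses one $P$-broadcast of in-neighbor lists. Let $j_1<\dots<j_b$ be the reported in-neighbors of members of $P$ that lie outside $P\cup Q$.

- For $g=1,\dots,b$, child $g$ is $(P\cup\{j_g\},\,Q\cup\{j_1,\dots,j_{g-1}\})$.
- Child $b+1$ is a leaf labeled $P$.

A node of level $l$ keeps a probability vector $w$ on its children. Initially

$$w_1\propto1,\qquad w_g\propto\frac1{g\,h(g)^2h(l)^2}\quad(g\ge2),\tag{2}$$

with a common normalizing factor.

### B. The meter pooling mechanism

Each node judges its children with the meters of its own accepted set. Forged readings can therefore affect only nodes that have already accepted a malicious player.

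**Algorithm 2** (estimate of player $i$ in iteration $k$). Divide the iteration into $S=\lceil nB^2/(\varepsilon s^2)\rceil$ slots of length $\Delta=1/S$.

1. At the start of the iteration, $P$-broadcast the values $\phi_j(x_{j,k})$ for every $P$. The value of a leaf labeled $P$ is the projection onto $I$ of the sum received.
2. At the start of each slot, compute values from the leaves upward. A node whose children have values $\theta_g$ takes the value $\sum_gw_g\theta_g$.
3. At the end of each slot, $P$-broadcast the slot's readings for every $P$. At a node $(P,Q)$ of level $l$, let $y$ be the mean of the $l$ readings received in the $P$-broadcast. Replace $w$ by the probability vector
$$w_g'\propto w_g\exp\!\big(-\tfrac\lambda2(\theta_g-y)^2\big),\qquad\lambda=\frac{l\Delta}{(1+\varepsilon)s^2}.\tag{3}$$
4. Return as $\hat\sigma_{i,k}$ the mean of the root's values over the $S$ slots.

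Weights carry over between iterations. Nothing is reset.

### C. Convergence analysis

With $H=h(f+1)$, define

$$\Psi(f)=\ln^2(f+1)+8H\ln H+12H .$$

**Theorem 2.** Let Assumptions 1–3 hold, with unrestricted communication, and let $\varepsilon>0$. Run Algorithm 1 with the parameters of Theorem 1 and the estimates of Algorithm 2. Under every attack, every $i\in\mathcal L$ satisfies

$$\sum_{k\ge0}\mathbb E(\hat\sigma_{i,k}-\sigma(x_k))^2\le(1+\varepsilon)s^2\Psi(f).\tag{4}$$

Consequently

$$R\le C(\varepsilon,L_1/\mu)D^2+(1+\varepsilon)^2\Big(\frac{L_2s}\mu\Big)^2\Psi(f),$$

and $\|x_k-x^*\|=O(q^k)$ almost surely.

Three lemmas precede the proof.

**Lemma 2.** The tree of each $i\in\mathcal L$ contains a path, called the *true path*, from the root through nodes $(P_l,Q_l)$, $l=1,\dots,N$, to a leaf labeled $\mathcal L$. The path does not depend on the attack. Each $P_l$ lies in $\mathcal L$, and every $P_l$-broadcast is exact at $i$. If the path takes child $g_l$ at level $l$, then

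$$\sum_{l=1}^N(g_l-1)\le f.\tag{5}$$

*Proof.* We maintain that $P\subseteq\mathcal L$, that $Q\subseteq\mathcal M$, and that every member of $P$ has a path to $i$ inside $P$. This holds at the root, and it makes the $P$-broadcast exact at $i$. In particular, the list $j_1,\dots,j_b$ is correct.

If the list contains a legitimate player, take the child that accepts the first one. That player has a link into $P$, so the three properties persist. Otherwise take the leaf. In that case no legitimate player outside $P$ has a link into $P$, and strong connectivity gives $P=\mathcal L$.

At level $l$ the path passes over $g_l-1$ malicious players. No player is passed over twice, which proves (5). ∎

**Lemma 3** (cf. [11]). Let $w$ be a positive probability vector, let the numbers $\theta_g$ lie in an interval $I$ of length $B$, and put $\bar\theta=\sum_gw_g\theta_g$. Let $y=\sigma+\xi$, where $\xi$ is centered Gaussian with variance at most $v$. Define $w'$ as in (3), with any $0<\lambda\le1/(v+B^2)$. Then, for every $g$,

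$$(\bar\theta-\sigma)^2-(\theta_g-\sigma)^2\le\frac2\lambda\,\mathbb E\ln\frac{w_g'}{w_g}+2B\operatorname{dist}(\sigma,I).$$

*Proof.* Put $\delta_g=\theta_g-\bar\theta$. Then

$$w_g'=\frac{w_g}Z\exp\!\big(-\tfrac\lambda2\delta_g^2-\lambda\delta_g(\bar\theta-\sigma-\xi)\big),$$

where $Z$ normalizes the weights. Taking logarithms and expectations gives

$$\mathbb E\ln\frac{w_g'}{w_g}=\frac\lambda2\big[(\bar\theta-\sigma)^2-(\theta_g-\sigma)^2\big]-\mathbb E\ln Z .$$

It remains to bound $\mathbb E\ln Z$. Let $a=\bar\theta-\Pi_I\sigma$ and

$$\chi(\delta)=\exp\!\big(-\lambda a\delta-\tfrac\lambda2(1-\lambda v)\delta^2\big).$$

Since $\mathbb Ee^{\lambda\delta\xi}\le e^{\lambda^2\delta^2v/2}$ and $|\delta_g|\le B$,

$$\mathbb EZ\le e^{\lambda B\operatorname{dist}(\sigma,I)}\sum_gw_g\chi(\delta_g).$$

For $\bar\theta+\delta\in I$, the point $\bar\theta+(1-\lambda v)\delta$ also lies in $I$. Hence

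$$\chi''/\chi=\lambda^2\big(a+(1-\lambda v)\delta\big)^2-\lambda(1-\lambda v)\le\lambda\big(\lambda(B^2+v)-1\big)\le0 .$$

So $\chi$ is concave on that range. As $\sum_gw_g\delta_g=0$, we get $\sum_gw_g\chi(\delta_g)\le\chi(0)=1$. Therefore $\mathbb E\ln Z\le\ln\mathbb EZ\le\lambda B\operatorname{dist}(\sigma,I)$. ∎

**Lemma 4.** Let $\pi_l$ be the initial weight of child $g_l$ at level $l$ of the true path. Then

$$\sum_{l=1}^N\frac2l\ln\frac1{\pi_l}\le\Psi(f).$$

*Proof.* Comparison with an integral gives $\sum_{g\ge2}1/(g\,h(g)^2)\le1$. The unnormalized weights in (2) thus sum to at most $1+h(l)^{-2}$, and

$$\ln\frac1{\pi_l}\le h(l)^{-2}+\mathbf 1_{\{g_l\ge2\}}\big(\ln g_l+2\ln h(g_l)+2\ln h(l)\big).$$

We divide by $l$ and sum each term. The first gives at most $2$.

Let $l_1<\dots<l_m$ be the levels with $g_l\ge2$. Put $\gamma_r=g_{l_r}$ and $F=f+1$. Then $l_r\ge r$, and (5) gives $m\le F$, $\gamma_r\le F$ and $\sum_r\gamma_r\le2F$. From $\ln\gamma_r\le\ln(F/r)+r\gamma_r/F$ we obtain

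$$\sum_r\frac{\ln\gamma_r}{l_r}\le\sum_{r=1}^F\frac{\ln(F/r)}r+2\le\frac12\ln^2F+\ln F+2 .$$

Next, $\sum_r2\ln h(\gamma_r)/l_r\le2H\ln H$. Finally, $(1+\ln h(l))/l$ is decreasing for $l\ge1$, so

$$\sum_r\frac{2\ln h(l_r)}{l_r}\le\sum_{r=1}^F\frac{2(1+\ln h(r))}r\le2H(1+\ln H).$$

The total is at most $\frac12\ln^2F+4H\ln H+3H+3\le\Psi(f)/2$. ∎

*Proof of Theorem 2.* Fix $i\in\mathcal L$ and a slot, and condition on the past at the start of the slot. The aggregate $\sigma$ and all weights and node values are then fixed, including those influenced by the attack. All node values lie in $I$.

Let $\theta^{(1)},\dots,\theta^{(N+1)}$ be the values along the true path. At level $l$, Lemma 2 shows that $y-\sigma$ is centered Gaussian with variance at most $v=s^2/(l\Delta)$. The choice of $S$ ensures

$$B^2\Delta\le\varepsilon s^2/n,\tag{6}$$

so the value of $\lambda$ in (3) is at most $1/(v+B^2)$. Lemma 3 yields

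$$\Delta\big[(\theta^{(l)}-\sigma)^2-(\theta^{(l+1)}-\sigma)^2\big]\le\frac{2(1+\varepsilon)s^2}l\,\mathbb E\Big[\ln\frac{w'_{g_l}}{w_{g_l}}\,\Big|\,\text{past}\Big]+2B\Delta\operatorname{dist}(\sigma,I).\tag{7}$$

Here $\sigma\in I$, so the last term vanishes. Also $\theta^{(N+1)}=\sigma$.

Take expectations and sum (7) over $l$ and over the slots of finitely many initial iterations. The left side telescopes in $l$. For each $l$, the logarithms on the right telescope in time to at most $\ln(1/\pi_l)$. By Lemma 4,

$$\sum_{\text{slots}}\Delta\,\mathbb E(\theta^{(1)}-\sigma)^2\le(1+\varepsilon)s^2\Psi(f).$$

Jensen's inequality within each iteration gives (4). Theorem 1 gives the remaining claims. ∎

**Remark 1.** The bound (4) involves neither $N$ nor the graph, and the algorithm does not use $f$. The reason is the factor $1/l$ in (7): the $l$th decision is checked by $l$ meters, so late decisions are cheap.

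**Remark 2.** The algorithms in [1], [5] rely on an eventually correct classification. Algorithm 2 need not ever classify correctly. A malicious player that relays faithfully and claims a zero contribution may stay undetected, and it does no harm.

### D. Limited communication

The tree need not be explored all at once. While deeper levels are unavailable, the accepted players can estimate the aggregate from their pooled meters.

**Theorem 3.** Let Assumptions 1–3 hold. There is an algorithm with limited communication such that, under every attack and for every $f$,

$$R\le C\big(D^2+(L_2s/\mu)^2\ln^2n\big),$$

where $C$ depends only on $L_1/\mu$. Almost surely $\|x(t)-x^*\|=O(e^{-ct})$, where $c>0$ is deterministic but may be exponentially small in $n$.

*Proof.* **1) The algorithm.** Take $\alpha=\mu/(2L_1^2)$ and $\varepsilon=1$. Choose $\eta\in(0,1]$ and $\beta>1$ with $\sqrt\beta(1+\eta)q<1$. Put

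$$T_k=\beta^k,\qquad S_k=4n(n+k)^2,\qquad\Delta_k=T_k/S_k,\qquad B_k=2s(n+k)/\sqrt{T_k}.$$

Let $d_k$ be the largest integer $d\ge1$ with $n^{d+4}\le\Delta_k$, or $1$ if there is none. One broadcast with $n+2$ numbers per entry takes at most $n^4$ time units, and there are at most $n^d$ nonempty sets of size at most $d$. So if $d_k\ge2$, the broadcasts for all sets of size at most $d_k$ fit in time $\Delta_k$. If $d_k=1$, Algorithm 2 will need no broadcast.

The profile $x_k$ is played for $4T_k$ time units, used as follows.

- During the first $T_k$ units, each player takes a preliminary reading. Player $i$ replaces $I$ by the interval $I_{i,k}$ of length $B_k$ centered at its preliminary reading. The links are used meanwhile to advance the trial sequences.
- During the next $\Delta_k$ units, contributions, in-neighbor lists and preliminary readings are broadcast for all sets of size at most $d_k$.
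- Then come $S_k$ slots of length $\Delta_k$. Each is followed by $\Delta_k$ units for broadcasting its readings. Any remaining time is idle.

Algorithm 2 is run on the tree cut at level $d_k$. A node $(P,Q)$ of that level acts as a leaf. Its value is the projection onto $I_{i,k}$ of the mean preliminary reading of $P$. The children of a node are fixed when they are first needed.

One step of all trial sequences takes at most $2^nn^4$ time units. By the end of iteration $k$ they have therefore made $\nu_k\ge\lfloor T_k/(2^nn^4)\rfloor$ steps, with the test in step 2 of Algorithm 1 indexed by their own step count. Lock is applied with radius $r_{\nu_k}$, but only if

$$\sqrt{nT_{k+1}}\,r_{\nu_k}\le D2^{-k}.\tag{8}$$

This condition holds for all large $k$.

**2) The estimation error.** Since $B_k^2\Delta_k=s^2/n$, condition (6) holds. Hence (7) holds at every level $l<d_k$ of the true path.

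Put $\rho_k=\operatorname{dist}(\sigma(x_k),I_{i,k})$. Then $\rho_k\le sT_k^{-1/2}(|Z|-n-k)^+$ for a standard Gaussian $Z$. Shifting the Gaussian density shows that $\mathbb E[((|Z|-a)^+)^j]\le e^{-a^2/2}$ for $a\ge0$ and $j=1,2$. Therefore

$$\sum_kT_k\,\mathbb E\big[2nB_k\rho_k+2\rho_k^2\big]\le s^2\sum_k\big(4n(n+k)+2\big)e^{-(n+k)^2/2}=O(s^2),\tag{9}$$

with an absolute constant.

If $d_k>N$, the last value on the true path has error $\rho_k$. Otherwise its error is at most $\rho_k$ plus the absolute value of a centered Gaussian of variance at most $s^2/(d_kT_k)$. Summing (7) as before and using (9) gives

$$\sum_kT_k\,\mathbb E(\hat\sigma_{i,k}-\sigma(x_k))^2\le2s^2\Psi(f)+2s^2\sum_{k:\,d_k\le n}\frac1{d_k}+O(s^2).\tag{10}$$

There is $C_\beta$ such that $d_k\ge k\ln\beta/(2\ln n)$ whenever $k\ge C_\beta\ln n$. The smaller values of $k$ contribute $O(\ln n)$ to the last sum. The others satisfy $k\le2n\ln n/\ln\beta$ and contribute $O(\ln n)$ times a harmonic sum of size $O(\ln n)$. Since $f<n$, the right side of (10) is $O(s^2\ln^2n)$.

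**3) The strategies.** Multiply the second inequality in (1) by $\sqrt{T_{k+1}}$. The sequence $\sqrt{T_k}\,e_k$ then contracts with factor $\sqrt\beta(1+\eta)q<1$, up to two inputs. The estimation input is bounded by (10), and the input from Lock is at most $3D2^{-k}$ by (8). Minkowski's inequality gives the stated bound on $R=4\sum_kT_k\mathbb Ee_k^2$.

The final argument in the proof of Theorem 1 shows that almost surely $\|x_{i,k+1}-x_i^*\|\le r_{\nu_k}$ for all large $k$. Iteration $k+1$ ends at a time of order $T_k$, so this is linear convergence in $t$. ∎

## V. Optimality

The lower bound uses a game with one price-taking player and many inflexible loads. The price-taker $o$ has

$$\Omega_o=[0,D],\qquad\phi_o=0,\qquad J_o=\tfrac\mu2x_o^2-L_2x_o\sigma .$$

Every other player has a single strategy and a constant contribution. When these contributions are positive and small, Assumption 1 holds with $I=[0,B]$, and $x_o^*=L_2\sigma/\mu$. All meters have $s_i=s$.

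**Theorem 4.** Let $f\ge1$. For every algorithm, even a randomized one with unrestricted communication and knowledge of the graph, the supremum of $R$ over these games, networks with $n\le2f+1$ satisfying Assumption 2, and attacks by at most $f$ players is at least

$$\Big(\frac{L_2s}\mu\Big)^2\ln^2\frac f{1+\ln f}.$$

The proof uses the following published result.

**Lemma 5** ([16]). Let $X$ be a real random variable with finite variance, and let $Z$ be an independent standard Gaussian. Let $\mathcal I(\gamma)$ be the mutual information, in nats, between $X$ and $\sqrt\gamma X+Z$. Let $\operatorname{mmse}(\gamma)$ be the minimum mean squared error of estimating $X$ from $\sqrt\gamma X+Z$. Then $\mathcal I'(\gamma)=\frac12\operatorname{mmse}(\gamma)$.

*Proof of Theorem 4.* **1) The network.** Layer $0$ consists of $o$. For $l=1,\dots,K$, layer $l$ consists of players $(l,1),\dots,(l,m_l)$. Every player of layer $l$ has a link to every player of layer $l-1$, and $o$ has a link to every player of layer $K$. Player $(l,j)$, if legitimate, contributes $j\zeta^{2l}$, where $\zeta>0$ is small.

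The legitimate set will consist of $o$ and one player $(l,j_l)$ from each layer. It induces a directed cycle. There are $\sum_l(m_l-1)$ malicious players, and the aggregate is $\sum_lj_l\zeta^{2l}$.

**2) The attack.** Consider the tree whose vertices are the sequences $(j_1,\dots,j_l)$, $0\le l\le K$. Each non-leaf vertex independently selects one child uniformly at random. For a vertex $v$, follow the selections from $v$ to a leaf, and let $\sigma_v$ be the aggregate associated with that leaf. The leaf reached from the root defines the legitimate set.

Place at vertex $(j_1,\dots,j_l)$ a copy of player $(l,j_l)$ running the given algorithm, and place $o$ at the root. Each copy receives the messages of its children, and leaves receive the messages of $o$. The copy at $v$ has an independent meter with mean $\sigma_v$.

On the selected path from the root, $\sigma_v$ is the true aggregate. The copies on this path can thus be identified with the real legitimate players. The malicious players simulate all other copies. If the legitimate set is given by $(j_1,\dots,j_K)$, then malicious player $(l,j)$ sends the messages of the copy $(j_1,\dots,j_{l-1},j)$ to its only legitimate out-neighbor. This attack is causal. By induction over the rounds, $o$ has the same view in the network as in the tree.

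**3) The cost of one layer.** Fix $l$, and let $v$ be the vertex of depth $l-1$ on the selected path. Condition on $v$ and on the selections at all vertices other than $v$. The vertex $v$ is determined by selections at smaller depths, so its own selection remains uniform.

The true aggregate $\sigma$ is then uniform on $m_l$ values. For small $\zeta$, these values are at least $\zeta^{2l}/2$ apart and lie in an interval of length $2m_l\zeta^{2l}$.

The selection at $v$ affects the meter means of exactly $l$ copies, namely $v$ and its ancestors. All other meter means are fixed by the conditioning. The view of $o$ at time $t$ is therefore a function of $l$ independent meters with mean $\sigma$ and of randomness independent of $\sigma$. The sum of these $l$ meters at time $t$ is a sufficient statistic for $\sigma$. Hence, conditionally,

$$\mathbb E(x_o(t)-x_o^*)^2\ge(L_2/\mu)^2\operatorname{mmse}(lt/s^2).$$

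Put $t_l=\zeta^{2-4l}$. By Lemma 5, the conditional regret over $[t_l,t_{l+1})$ is at least

$$\Big(\frac{L_2s}\mu\Big)^2\frac2l\Big[\mathcal I\Big(\frac{lt_{l+1}}{s^2}\Big)-\mathcal I\Big(\frac{lt_l}{s^2}\Big)\Big].$$

Now let $\zeta\to0$. Lemma 5 gives $\mathcal I(\gamma)\le\gamma\operatorname{Var}(\sigma)/2$, and $t_l\zeta^{4l}=\zeta^2$, so the second information term tends to zero. Since $t_{l+1}\zeta^{4l}=\zeta^{-2}$, nearest-value decoding at time $t_{l+1}$ has vanishing error probability. By Fano's inequality, the first term tends to $\ln m_l$. Both limits are uniform in the conditioning.

**4) Summation.** The time intervals are disjoint. Averaging over the selections and summing over $l$ gives

$$\sup R\ge\Big(\frac{L_2s}\mu\Big)^2\sum_{l=1}^K\frac{2\ln m_l}l.\tag{11}$$

Take $A=f/h(f)\ge1$, $K=\lfloor A\rfloor$ and $m_l=1+\lfloor A/l\rfloor$. Then $\sum_l(m_l-1)\le A\,h(K)\le f$ and $n\le1+K+f\le2f+1$. Finally,

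$$\sum_{l=1}^K\frac{2\ln m_l}l\ge\sum_{l=1}^K\frac{2\ln(A/l)}l\ge\int_1^A\frac{2\ln(A/u)}u\,du=\ln^2A .\qquad∎$$

**Corollary 1.** Fix positive $\mu,L_1,L_2,D,B,s$ with $\mu\le L_1$. Let $R^*(f)$ be the minimax regret with unrestricted communication, over all $n$ and all instances satisfying Assumptions 1–3 with at most $f$ malicious players. Then

$$\lim_{f\to\infty}\frac{R^*(f)}{\ln^2f}=\Big(\frac{L_2s}\mu\Big)^2 .$$

For $n$ players and no restriction on $f$, the minimax regret is $\Theta(\ln^2n)$ in both communication regimes.

*Proof.* For the limit, combine Theorems 2 and 4, let $f\to\infty$, and then let $\varepsilon\to0$. For the second claim, combine Theorem 3 with Theorem 4 for $f=\lfloor(n-1)/2\rfloor$, adding isolated malicious players to reach $n$. ∎

The same construction shows what each ingredient contributes.

**Corollary 2.** The following statements hold for every algorithm.

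1. Without meters, convergence to the NE fails on some instance with $f=1$.
2. Without messages, the worst-case regret is infinite, even for $f=0$.
3. If all meters share the same noise, the worst-case regret with $f$ malicious players is at least $2f\ln2\,(L_2s/\mu)^2$.
4. Under Assumptions 1–3, for every sufficiently large $t$, some instance with $f=1$ has $\mathbb E\|x(t)-x^*\|^2\ge c_0(L_2s/\mu)^2/t$, where $c_0>0$ is absolute.

*Proof.* For 1), take $K=1$ and $m_1=2$. The two instances give $o$ the same view but have different equilibria.

For 2), take two legitimate players, with the private contribution of the second uniform on $\{\zeta^2,\dots,m\zeta^2\}$. Step 3 with $l=1$ gives the bound $2(L_2s/\mu)^2\ln m$ for every $m$.

For 3), take $K=f$ and $m_l=2$, and give every copy the meter of $o$. Step 3 then applies with one meter in place of $l$, which removes the divisor $l$ from (11).

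For 4), take $K=1$ and $m_1=2$, with contributions $s/\sqrt t$ and $2s/\sqrt t$. By scaling, $\operatorname{mmse}(t/s^2)$ is a positive absolute constant times $s^2/t$. ∎

**Remark 3.** Meters and trust observations are different sensing assumptions, and neither implies the other. Trust observations can give geometric convergence in expectation [5]. By statement 4), meters cannot do so uniformly over instances, although Theorem 2 gives linear convergence almost surely on each one.

## VI. CONCLUSION

Independent noisy readings of the aggregate can replace trust observations in resilient NE seeking, provided the legitimate players are strongly connected and the malicious players do not affect the metered aggregate. The played strategies then converge linearly to the exact NE almost surely, against any number of attackers. With unrestricted communication, the optimal worst-case regret is $(1+o(1))(L_2s/\mu)^2\ln^2f$. One number per player per unit time suffices for the optimal order $\ln^2n$.

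Two questions remain open here. Both algorithms may store exponentially many hypotheses, and we do not know whether polynomial memory suffices. Also, the lower bound is a worst case over games. When every player can move the aggregate cheaply, deliberate probing may reduce the regret.
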